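\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}

\title{A short proof of a corrected optimal stabilization theorem for stochastic systems of a random structure with Markov switches and Poisson perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Lukashiv, Litvinchuk, Malyk, Golebiewska and Nazarov states that a Lyapunov function which solves the Bellman equation yields a stabilizing and optimal control for a stochastic system of a random structure. Taken literally, the statement is false. We prove it under four specifications, each of which is already used in the original proof: the running cost is counted once, the Lyapunov operator accounts for the impulses, the Lyapunov bounds hold at all times, and controls of finite cost satisfy a transversality condition. Examples show that none of the four can be omitted. The proof consists of one identity evaluated at stopping times. It needs no moment estimate, no bound on the distance between impulses and no auxiliary discrete-time stability theorem. Under quadratic growth conditions with a coercive cost, we also show that transversality holds automatically.
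\end{abstract}

\section{Introduction}

This paper concerns optimal stabilization of a stochastic differential equation (SDE) with a Markov parameter, Poisson perturbations and impulses at deterministic moments $t_k$. The use of one Lyapunov function for both stability and optimality goes back to Krasovskii \cite{Kra}. It was developed for diffusions by Kushner \cite{Kus} and Khasminskii \cite{Kha}, and for systems of a random structure by Kats \cite{Kats}. Impulses with Markov switching are treated in \cite{LYY}, and accumulating impulses in \cite{L23,L25}.

For the system considered here, the general result is Theorem 2 of \cite{L}. (All references to \cite{L} are to its arXiv version.) Its proof has four stages: a Gronwall estimate between impulses, a supermartingale inequality at the moments $t_k$, a passage from these moments to all $t$, and an argument by contradiction for optimality. The first three stages make up Lemma 1 and Theorem 1 of \cite{L}. We replace all four by the single identity \eqref{key} below.

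The printed statement cannot be proved as it stands. We prove it with the following points made explicit.
\begin{enumerate}
\item[(i)] The $k$-th summand of the quality functional is an integral over $[t_k,t_{k+1})$, as in the middle term of \cite[(32)]{L}. The definition \cite[(18)]{L} has $[t_k,\infty)$.
\item[(ii)] The Lyapunov operator accounts for the impulses, as in \cite[(28)--(30)]{L}.
\item[(iii)] The Lyapunov bounds hold for every $t$, as invoked in step I of the proof in \cite{L}, and not only for $t=t_k$.
\item[(iv)] Controls of finite cost satisfy a transversality condition. In \cite{L} this enters at the end of the proof, as a restriction to ``natural cases''.
\end{enumerate}
Omitting any one of these makes the theorem false. Theorem 1 of \cite{L} is false as well, so the route through the moments $t_k$ has to be avoided altogether.

The tools are classical, and no novelty is claimed for them. They are Ville's maximal inequality \cite{Ville}, used as in \cite{Kus,Kha}, the extended generator \cite{Davis}, and the martingale verification argument. A version of that argument for jump processes, also with a transversality condition, is given in \cite{HJM}. Our contribution is to apply these tools directly to the impulsive system, which removes the intermediate results, and to identify the assumptions that cannot be dropped.

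The paper is organized as follows. Section \ref{s2} describes the system. Section \ref{s3} introduces the Lyapunov operator and gives the stability estimate (Theorem 1). Section \ref{s4} proves the optimal stabilization theorem (Theorem 2). Section \ref{s5} verifies transversality under quadratic growth conditions (Theorem 3). Section \ref{s6} contains the counterexamples.

\section{Task definition}\label{s2}

Let $0=t_0<t_1<\dots$ with $t_k\to\infty$. Between these moments the state $x(t)\in\R^m$ obeys the SDE
\begin{equation}\label{sde}
dx(t)=a\,dt+b\,dw(t)+\int_{\R^m}c(z)\,\widetilde\nu(dz,dt),
\end{equation}
where the measurable coefficients $a,b,c$ are evaluated at $(t,\xi(t-),x(t-),u(t))$. The impulses and the initial conditions are
\begin{equation}\label{imp}
x(t_k)=x(t_k-)+g(t_k,\xi(t_k-),\eta_k,x(t_k-)),\quad k\ge1,
\end{equation}
\begin{equation}\label{init}
x(0)=x_0\in\R^m,\qquad \xi(0)=y\in\mathbf Y,\qquad \eta_0=h\in\mathbf H,
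\end{equation}
with $g$ measurable.

Here $w$ is a Wiener process, $\nu$ is a Poisson measure with intensity $\Pi(dz)\,dt$, and $\widetilde\nu=\nu-\Pi(dz)\,dt$. The Markov process $\xi$ has states $\mathbf Y=\{y_1,\dots,y_N\}$ and intensities $q_{ij}$. The Markov chain $\eta_k$ has transition probability $P_H(h,dh')$. These four sources of randomness are independent. We put $\eta(t)=\eta_k$ on $[t_k,t_{k+1})$ and let $(\mathfrak F_t)$ be the usual augmentation of the filtration generated by $w,\nu,\xi,\eta(\cdot)$.

A predictable control $u(t)\in\R^r$ is \emph{admissible} if \eqref{sde}--\eqref{init} has an adapted c\`adl\`ag solution on $[0,\infty)$ along which $|a|+|b|^2+\int|c|\,\Pi(dz)$ is almost surely locally integrable in $t$. This covers the feedback controls of \cite{L}. The Lipschitz conditions imposed there are relevant to us only as a source of admissible controls.

Let $W(t,y,h,x,u)\ge0$ be measurable, and write $W(t)$ for its value along the controlled process. The quality functional is
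\begin{equation}\label{cost}
I_u(y,h,x_0)=\sum_{k=0}^\infty\int_{t_k}^{t_{k+1}}\E W(t)\,dt=\E\int_0^\infty W(t)\,dt .
\end{equation}

\section{Stability in probability}\label{s3}

For a measurable function $v(t,y,h,x)\ge0$ we write $V(t)=v(t,\xi(t),\eta(t),x(t))$.

\medskip\noindent\textbf{Definition 1.} The function $v$ belongs to the domain of the Lyapunov operator $l$, with value $(lv)(t,y,h,x,u)$, if for all initial data and admissible controls the process
\begin{equation}\label{mu}
\mu(t)=V(t)-V(0)-\int_0^t(lv)(s)\,ds
\end{equation}
is a c\`adl\`ag local martingale. Here $(lv)(s)$ is the value along the controlled process, and the integral is required to converge absolutely.

\medskip
When $\mu$ is a martingale, this is Dynkin's formula for the weak infinitesimal operator. The discrete Lyapunov operator \cite[(7)]{L} of the sequence $v_k=v(t_k,\cdot)$ is then the conditional mean of $\int_{t_k}^{t_{k+1}}(lv)(s)\,ds$. The following lemma computes $l$ for smooth functions.

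\medskip\noindent\textbf{Lemma 1.} Let $v\ge0$ be of class $C^{1,2}$ in $(t,x)$ on each $[t_k,t_{k+1})\times\R^m$, with a $C^{1,2}$ extension to $t=t_{k+1}$. Let $\int|v(x+c)-v(x)|\,\Pi(dz)$ be almost surely locally integrable in $t$ along admissible trajectories. Suppose that for $k\ge1$
\begin{equation}\label{match}
v(t_k-,y,h,x)=\int_{\mathbf H}v\big(t_k,y,h',x+g(t_k,y,h',x)\big)\,P_H(h,dh').
\end{equation}
Then $v$ belongs to the domain of $l$, and at $y=y_i$
\begin{equation}\label{gen}
\begin{split}
lv={}&\frac{\partial v}{\partial t}+(\nabla v,a)+\frac12\operatorname{Sp}(b^T\nabla^2v\,b)
+\int_{\R^m}\big[v(x+c)-v(x)-(\nabla v,c)\big]\Pi(dz)\\
&+\sum_{j\ne i}q_{ij}\big[v(y_j)-v(y_i)\big],
\end{split}
\end{equation}
where only the arguments that change are shown.

\medskip\noindent\textit{Proof of Lemma 1.} Define $\mu$ by \eqref{mu} and \eqref{gen}, and let $\widetilde N_j$ be the compensated number of transitions of $\xi$ into $y_j$. It\^o's formula \cite{Protter}, applied between the impulses, gives
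\[
\begin{split}
\mu(t)={}&\int_0^t(\nabla v)^Tb\,dw+\int_0^t\!\!\int_{\R^m}[v(x+c)-v(x)]\,\widetilde\nu(dz,ds)\\
&+\sum_j\int_0^t[v(y_j)-v(\xi(s-))]\,d\widetilde N_j+\sum_{0<t_k\le t}[V(t_k)-V(t_k-)],
\end{split}
\]
with the integrands taken at left limits. The stochastic integrals are local martingales.

Almost surely $\xi$ does not jump at $t_k$, so \eqref{match} means $\E\{V(t_k)\mid\mathfrak F_{t_k-}\}=V(t_k-)$. Let $\rho_n=\inf\{t:V(t)>n\}$, so that $\rho_n\to\infty$. The event $\{\rho_n\ge t_k\}$ lies in $\mathfrak F_{t_k-}$, and $V(t_k-)\le n$ on it. Hence the last sum, stopped at $\rho_n$, has integrable increments with zero conditional mean, and is a martingale.

\noindent\textit{End of proof of Lemma 1.}

\medskip\noindent\textbf{Definition 2.} A function $v\ge0$ in the domain of $l$ is a Lyapunov function if
\[
\bar v(\varepsilon):=\inf_{t,y,h,\ |x|\ge\varepsilon}v>0\quad\text{for all }\varepsilon>0,
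\qquad
\underline v(\delta):=\sup_{t,y,h,\ |x|\le\delta}v\to0\quad\text{as }\delta\to0 .
\]

\noindent\textbf{Definition 3.} The controlled system is stable in probability if, for all $\varepsilon_1,\varepsilon_2>0$, there is $\delta>0$ such that $\PP\{\sup_{t\ge0}|x(t)|>\varepsilon_1\}<\varepsilon_2$ whenever $|x_0|<\delta$, for all $y$ and $h$.

\medskip
This is the property called stability in probability on the whole in \cite{L}. Both of its proofs below, and the proof of optimality, start from \eqref{mu} written as
\begin{equation}\label{key}
V(t)+\int_0^tW(s)\,ds=V(0)+\mu(t)+\int_0^t(lv+W)(s)\,ds .
\end{equation}

\noindent\textbf{Theorem 1.} Let $v$ be a Lyapunov function, and let $u$ be an admissible control along which, almost surely, $lv+W\le0$ for almost every $t$. Then for every $\varepsilon>0$
\begin{equation}\label{bounds}
I_u\le V(0),\qquad
\PP\Big\{\sup_{t\ge0}|x(t)|>\varepsilon\Big\}\le\frac{V(0)}{\bar v(\varepsilon)} .
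\end{equation}

\noindent\textit{Proof of Theorem 1.} By \eqref{key}, the local martingale $V(0)+\mu$ dominates $V(t)+\int_0^tW\,ds\ge0$. Localization and Fatou's lemma therefore give
\[
\E V(\tau)+\E\int_0^\tau W(s)\,ds\le V(0)
\]
for every bounded stopping time $\tau$. Taking $\tau=T\to\infty$ proves the first inequality.

Next take $\tau=\sigma\wedge T$, where $\sigma=\inf\{t:|x(t)|>\varepsilon\}$. By right continuity, $|x(\sigma)|\ge\varepsilon$ on $\{\sigma\le T\}$. Hence $\bar v(\varepsilon)\PP\{\sigma\le T\}\le V(0)$, and $T\to\infty$ proves the second inequality.

\noindent\textit{End of proof of Theorem 1.}

\section{Stabilization}\label{s4}

\textbf{Definition 4.} The function $v$ satisfies the transversality condition if, for all initial data, every admissible $u$ with $I_u<\infty$ and every $\varepsilon>0$, there is a bounded stopping time $\tau$ such that $\mu(\tau)$ is integrable and
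\begin{equation}\label{T}
\E\mu(\tau)\ge0,\qquad \E V(\tau)\le\varepsilon .
\end{equation}

The proof in \cite{L} relies on the special case $\tau=t_n$ with $n$ large. Its averaging step, from (27) to (28)--(30), uses $\E\mu(t_n)=0$. Its restriction to natural cases is made in order to have $\E V(t_n)\to0$.

\medskip\noindent\textbf{Theorem 2.} Let $v^0(t,y,h,x)$ and a measurable $u^0(t,y,h,x)\in\R^r$ satisfy the conditions:
\begin{enumerate}
\item[1)] $v^0$ is a Lyapunov function;
\item[2)] the feedback $u^0(t,\xi(t-),\eta(t-),x(t-))$ is admissible for all initial data;
\item[3)] for all $t,y,h,x$,
\begin{equation}\label{bell}
(lv^0+W)\big|_{u=u^0}=\min_{u\in\R^r}(lv^0+W)=0 .
\end{equation}
\end{enumerate}
Then $u^0$ makes the system \eqref{sde}--\eqref{init} stable in probability, and $I_{u^0}\le v^0(0,y,h,x_0)$. If in addition
\begin{enumerate}
\item[4)] $v^0$ satisfies the transversality condition,
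\end{enumerate}
then $u^0$ is optimal among all admissible controls, and
\begin{equation}\label{value}
v^0(0,y,h,x_0)=I_{u^0}(y,h,x_0)=\min_uI_u(y,h,x_0).
\end{equation}

\noindent\textit{Proof of Theorem 2.} Take $v=v^0$.

\textbf{I.} Along $u^0$ we have $lv+W=0$ for almost every $t$, so \eqref{bounds} holds. Since $V(0)\le\underline v(|x_0|)\to0$ as $x_0\to0$, this gives stability in probability, together with $I_{u^0}\le V(0)$.

\textbf{II.} Let $u$ be admissible with $I_u<\infty$. By \eqref{bell} the last integral in \eqref{key} is non-negative, so
\begin{equation}\label{sub}
V(0)+\mu(t)\le V(t)+\int_0^\infty W(s)\,ds,\qquad t\ge0 .
\end{equation}
Taking expectations at the time $\tau$ from \eqref{T} gives $V(0)\le\varepsilon+I_u$. As $\varepsilon$ is arbitrary, $V(0)\le I_u$, and this is trivial when $I_u=\infty$. Thus $I_{u^0}\le V(0)\le I_u$ for every admissible $u$, including $u^0$. This is \eqref{value}.

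\noindent\textit{End of proof of Theorem 2.}

\medskip\noindent\textbf{Remark 1.} Conditions 1) and 2) correspond to conditions 1 and 2 of \cite[Theorem 2]{L}, and \eqref{bell} combines its conditions 4 and 5. Its condition 3, strict positivity of $W$, is not needed. Its condition 6, finiteness of the cost of $u^0$, is now a conclusion. We use neither a bound on $t_{k+1}-t_k$ nor radial unboundedness of $v^0$.

The two theorems use the dynamics only through Definition 1 and the right continuity of $x$. They therefore remain valid when $x$ also jumps at the transitions of $\xi$, as allowed in \cite[(35)]{L}.

\medskip\noindent\textbf{Remark 2.} The proof of \eqref{value} does not use the bounds of Definition 2. Suppose these bounds are known only at $t=t_k$. Then \eqref{value} still holds, and the choice $\sigma=\min\{t_k:|x(t_k)|>\varepsilon\}$ gives stability in probability of the sequence $x(t_k)$. Example 2 shows that stability in continuous time can then fail.

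\medskip\noindent\textbf{Remark 3.} For the control $u^0$, condition \eqref{T} is necessary for \eqref{value}. Indeed, let $\tau_n\uparrow\infty$ be bounded stopping times that localize $\mu$. Then $\E\mu(\tau_n)=0$, and \eqref{key} gives $\E V(\tau_n)\to V(0)-I_{u^0}$.

\section{Stabilization of systems with quadratic growth}\label{s5}

The next result checks condition 4) from the data of the problem.

\medskip\noindent\textbf{Theorem 3.} Let conditions 1)--3) of Theorem 2 hold. Suppose that $\inf\{W:|x|\ge\delta\}>0$ for each $\delta>0$, and that for some constant $L$ and all arguments
\begin{equation}\label{growth}
\begin{gathered}
v^0\le L(1+|x|^2),\qquad |g|\le L(1+|x|),\\
|x|^2+|a|^2+|b|^2+\int_{\R^m}|c|^2\,\Pi(dz)\le L(1+W).
\end{gathered}
\end{equation}
Then condition 4) holds, and hence so does \eqref{value}.

\medskip\noindent\textit{Proof of Theorem 3.} Let $I_u<\infty$.

\textbf{I.} Fix $T$, and let $J(t)$ be the right side of \eqref{sde} integrated over $[0,t]$. By \eqref{growth} and the Cauchy--Schwarz and Doob inequalities, $\E\sup_{t\le T}|J(t)|^2<\infty$. There are finitely many impulses in $[0,T]$, and $g$ grows at most linearly, so
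\[
\sup_{t\le T}|x(t)|\le \mathrm{const}\cdot\Big(1+|x_0|+\sup_{t\le T}|J(t)|\Big).
\]
Hence $\sup_{t\le T}V(t)$ is integrable. By \eqref{sub}, $\mu$ is bounded above on $[0,T]$ by an integrable random variable. Localization and Fatou's lemma show that $\mu(T)$ is integrable and $\E\mu(T)\ge0$. This holds for every $T$.

\textbf{II.} Choose $\delta$ with $\underline v(\delta)\le\varepsilon/2$. For $|x|\ge\delta$ the function $W$ is bounded away from zero, so \eqref{growth} gives $v^0\le L_\varepsilon W$ there, for some constant $L_\varepsilon$. Thus $v^0\le\varepsilon/2+L_\varepsilon W$ everywhere, and
\[
\frac1T\int_0^T\E V(t)\,dt\le\frac\varepsilon2+\frac{L_\varepsilon I_u}{T}<\varepsilon
\]
for large $T$. Some deterministic time therefore satisfies \eqref{T}.

\noindent\textit{End of proof of Theorem 3.}

\medskip\noindent\textbf{Remark 4.} Consider a linear system whose coefficients are uniformly bounded, with the Poisson coefficient bounded in $L^2(\Pi)$. Let $W=x^TMx+u^TDu$ with $M,D$ uniformly positive definite, and let $v^0=x^TGx$ with $G$ bounded. Then the additional assumptions of Theorem 3 hold, so only conditions 1)--3) remain to be checked. For a related linear-quadratic problem with jumps at regime changes, see \cite{DWXZ}.

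\section{Model examples}\label{s6}

In all examples $t_k=k$, and $\mathbf Y$ and $\mathbf H$ are single points. The coefficients vanish at $x=0$ and satisfy the Lipschitz condition of \cite{L}.

\medskip\noindent\textbf{Example 1 (Theorem 1 of \cite{L} fails).} That theorem asserts stability in probability when the distances between impulses are bounded and the discrete Lyapunov operator is non-positive. Take a scalar Wiener process $w$ and
\[
dx_1=0,\qquad dx_2=x_1\,dw,\qquad g=(0,-x_2),\qquad v_k=|x|^2 .
\]
Since $x(k)=(x_1(0),0)$ for $k\ge1$, the discrete operator equals $-x_2^2\le0$. However, the variables $x_2((k+1)-)=x_1(0)\,(w(k+1)-w(k))$, $k\ge1$, are independent and have the same Gaussian law. So $\sup_t|x(t)|=\infty$ almost surely whenever $x_1(0)\ne0$.

The step that fails is \cite[(14)]{L}. There a bound in the mean on each interval is used as a pathwise bound on all intervals at once.

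\medskip\noindent\textbf{Example 2 (point (iii) is needed).} Let the Poisson marks be scalar, with $\Pi$ the probability on $[1,\infty)$ given by $\Pi([z,\infty))=z^{-3}$. Then $\int z^2\,\Pi(dz)=3$. For $t\in[k-1,k)$ put
\[
p(t)=k-t,\qquad \chi(t)=\max\{0,\,1-k^{2/3}p(t)\},
\]
and let $q(t)=3\int_t^\infty p\chi^2\,ds$. Note that $q(0)\le\frac32\sum_kk^{-4/3}<\infty$. Consider
\[
dx_1=-x_1\min(1,x_1^{10})\,dt,\qquad
dx_2=\chi(t)x_1\int z\,\widetilde\nu(dz,dt),\qquad g=(0,-x_2).
\]
The function $v^0=(1+q(t))x_1^2+p(t)x_2^2$ satisfies \eqref{match}, and \eqref{gen} gives
\[
-lv^0=2(1+q(t))\,x_1^2\min(1,x_1^{10})+x_2^2 .
\]
So \eqref{bell} holds with $u^0=0$ and $W=-lv^0+|u|^2$, which is positive definite uniformly in $t$. At the impulse moments, $|x|^2\le v^0(k,x)\le(1+q(0))|x|^2$. The process $\mu$ is a martingale, since it is a compensated Poisson integral whose integrand is integrable on bounded time intervals. Also $V(k)=(1+q(k))x_1(k)^2\to0$. Hence \eqref{T} holds, and only the lower Lyapunov bound between impulses is missing.

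Let $0<|x_1(0)|\le1$. Then $x_1(t)^{-10}=x_1(0)^{-10}+10t$, so $|x_1(t)|\ge\kappa t^{-1/10}$ for $t\ge1$, with some $\kappa>0$. Fix $R\ge1$ with $2R\ge\kappa$. For $k\ge2$, an atom of $\nu$ in the set
\[
k-\tfrac12k^{-2/3}\le t<k,\qquad z\ge2Rk^{1/10}/\kappa
\]
causes a jump of $x_2$ of size at least $R$. These sets are disjoint, and their intensities are proportional to $k^{-2/3-3/10}=k^{-29/30}$. The sum of the intensities diverges, so such an atom exists almost surely. As $R$ is arbitrarily large, $\sup_t|x(t)|=\infty$ almost surely.

\medskip\noindent\textbf{Example 3 (point (iv) is needed).} Let $m=r=1$, $g=0$, $s=\sin^2u$, and
\[
dx=-(3+s)x\,dt+\sqrt2\,x\,dw,\qquad v^0=x^2+x^4,\qquad W=(4+2s)x^2+4sx^4 .
\]
By \eqref{gen}, $lv^0+W=0$ for every $u$. Thus each constant control satisfies conditions 1)--3), and $W\ge4x^2$. For constant $u$,
\[
\E x(t)^2=x_0^2e^{-(4+2s)t},\qquad \E x(t)^4=x_0^4e^{-4st}.
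\]
The cost of $u\equiv0$ is therefore $x_0^2$, and the cost of $u\equiv\pi/2$ is $x_0^2+x_0^4$. For $x_0\ne0$, the first equality in \eqref{value} fails with $u^0\equiv0$, and optimality fails with $u^0\equiv\pi/2$.

In \cite{L} the natural cases are described by the implication ``$\E W(t)\to0$ implies $\E V(t)\to0$''. This implication alone is insufficient, because an integrable function need not tend to zero. Keep the equation above with $s=0$ for all controls. Choose a continuous $\rho\ge0$ with $\rho(k)=1$ for $k\ge1$ and $R(t):=\int_t^\infty\rho(\theta)\,d\theta\le e^{-4t}$, and put
\[
v^0=(1+e^{4t}R(t))x^2+x^4,\qquad W=(4+e^{4t}\rho(t))x^2+u^2 .
\]
Conditions 1)--3) hold with $u^0=0$. For $x_0\neq0$ the implication holds vacuously, since $\E W(k)\ge x_0^2$ for $k\ge1$. Yet $I_{u^0}=v^0(0,x_0)-x_0^4$. What the argument of \cite{L} needs is the smallness of $\E V$ itself, as in \eqref{T}.

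\medskip\noindent\textbf{Example 4 (points (i) and (ii) are needed).} Take $dx=-x\,dt$, $v^0=x^2$, $W=2x^2+u^2$, $u^0=0$ and $x_0\ne0$.

With $g=0$, all conditions of Theorem 2 hold. The functional as printed in \cite[(18)]{L} is
\[
\sum_{k\ge0}\int_k^\infty W(t)\,dt=\frac{x_0^2}{1-e^{-2}}\ne v^0(x_0).
\]

With $g=x$, the differential expression \eqref{gen} still satisfies \eqref{bell}. Moreover $\mu\ge0$ and $V(t)\to0$, so \eqref{T} holds. But \eqref{match} fails, and the cost \eqref{cost} equals $x_0^2(1-e^{-2})/(1-4e^{-2})\ne v^0(x_0)$.

\section{Discussion}

The simplification comes from keeping $v^0$ in continuous time. If it is sampled at the moments $t_k$, one must then control infinitely many excursions between them. Examples 1 and 2 show that the Lipschitz condition cannot do this. In continuous time, a single exit time covers all the intervals, and the inequality that bounds the exit probability also bounds the cost. Optimality follows from the same identity with the opposite sign. The only moment estimate in the paper occurs in Theorem 3, on which the proof of Theorem 2 does not depend.

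\section{Conclusions}

Under the specifications (i)--(iv), we have derived the optimal stabilization theorem of \cite{L} from one martingale identity, without its auxiliary lemma and its discrete stability theorem. None of the four specifications can be omitted. Transversality is needed only for optimality and the value formula, and it holds automatically under the growth and positivity conditions of Theorem 3.

\begin{thebibliography}{99}

\bibitem{L} Lukashiv, T.; Litvinchuk, Y.; Malyk, I.V.; Golebiewska, A.; Nazarov, P.V. Stabilization of stochastic dynamical systems of a random structure with Markov switches and Poisson perturbations. arXiv:2212.07846, 2022. Journal version: \emph{Mathematics} 2023, 11, 582.

\bibitem{Kra} Krasovskii, N.N. Problems of stabilization of controlled motions. Appendix to: Malkin, I.G. \emph{Theory of Stability of Motion}, 2nd ed. Nauka, Moscow, 1966 (in Russian).

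\bibitem{Kus} Kushner, H.J. \emph{Stochastic Stability and Control}. Academic Press, New York, 1967.

\bibitem{Kha} Khasminskii, R. \emph{Stochastic Stability of Differential Equations}, 2nd ed. Springer, Berlin, 2012.

\bibitem{Kats} Kats, I.Ya. \emph{Lyapunov Function Method in Problems of Stability and Stabilization of Random-Structure Systems}. Yekaterinburg, 1998 (in Russian).

\bibitem{LYY} Lukashiv, T.O.; Yurchenko, I.V.; Yasinskii, V.K. Lyapunov function method for investigation of stability of stochastic Ito random-structure systems with impulse Markov switchings. I. \emph{Cybernetics and Systems Analysis} 2009, 45, 281--290.

\bibitem{L23} Lukashiv, T.; Malyk, I.V.; Chepeleva, M.; Nazarov, P.V. Stability of stochastic dynamic systems of a random structure with Markov switchings in the presence of concentration points. arXiv:2305.11735, 2023.

\bibitem{L25} Lukashiv, T.; Malyk, I.V.; Satagopam, V.P.; Nazarov, P.V. Stabilization of stochastic dynamic systems with Markov parameters and concentration point. \emph{Mathematics} 2025, 13, 2307.

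\bibitem{Ville} Ville, J. \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, Paris, 1939.

\bibitem{Davis} Davis, M.H.A. \emph{Markov Models and Optimization}. Chapman \& Hall, London, 1993.

\bibitem{HJM} Hern\'andez-Hern\'andez, M.E.; Jacka, S.; Mijatovi\'c, A. Martingale approach to control for general jump processes. arXiv:1912.13205.

\bibitem{Protter} Protter, P.E. \emph{Stochastic Integration and Differential Equations}, 2nd ed. Springer, Berlin, 2004.

\bibitem{DWXZ} Ding, K.; Wu, F.; Xiong, J.; Zhang, X. Closed-loop solvability of infinite-horizon stochastic linear-quadratic problem for Markov regime-switching jump-diffusion system. arXiv:2607.24004, 2026.

\end{thebibliography}

\end{document}
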